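# Dimension-Free Spanning Tree Algorithms without Predictions via Metric Forest Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating a minimum spanning tree (MST) of $n$ points in a metric space takes $\Omega(n^2)$ distance queries in the worst case. The metric forest completion framework of Veldt et al. avoids this barrier by assuming that a good initial forest is supplied. We show that for sampled data the forest can instead be computed, with no bound on dimension. For every fixed $c>1$, we give one algorithm that uses only distance queries and returns a $c$-approximate MST of every input with high probability.

On independent samples from a distribution whose ball masses are log-concave in the radius, up to polylogarithmic factors, the algorithm takes $\tilde O(n^{2-(c-1)/(3c-1)})$ time. We prove that this exponent is optimal for every $c$. The class contains all log-concave distributions under all norms, as well as Markov sources under edit distance. The time stays truly subquadratic for mixtures of $n^{0.99}$ such distributions.

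For an *arbitrary* distribution on an *arbitrary* separable metric space, the same algorithm makes $n^2/(\log n)^{2-o(1)}$ queries at almost every sample size. This bound is also tight.

## 1 Introduction

Minimum spanning trees underlie single-linkage clustering and many other methods in data analysis. In the *metric* MST problem, the input is a set of $n$ points whose distances must be queried one at a time. Indyk (1999) showed that any constant-factor approximation needs $\Omega(n^2)$ queries. The standard ways around this bound assume low intrinsic dimension, or use coordinates in a particular norm.

Veldt et al. (2025; 2026) proposed a third way. In their *metric forest completion* (MFC) framework, a heuristic predicts an initial forest, and an algorithm joins its components through a few representative points. The completion is subquadratic when there are few components, and it gives a $2\gamma$-approximate MST, where $\gamma$ measures the quality of the forest. In their experiments, cheap heuristics lead to nearly optimal trees, even for high-dimensional vectors and for strings. The theory, however, covers only the completion step. It leaves open when a good forest can be *found* in subquadratic time.

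**Our contributions: computed forests and tight query bounds.** We study this question for points drawn independently from an unknown distribution. This includes sampling with replacement from any fixed dataset. Sampling alone does not remove the barrier, since the uniform distribution on $\lfloor n/4c\rfloor$ equidistant points still forces $\Omega(n^2)$ queries. Our algorithm, AutoMFC, is given only the target factor $c>1$. It is correct with high probability on every input, and only its cost depends on the distribution.

1. *Log-concave growth.* If the mass of a ball is a nearly log-concave function of its radius, the runtime is $\tilde O(n^{2-(c-1)/(3c-1)})$. No algorithm has a smaller exponent on this class (Theorems 5 and 7). Thus a 2-approximation costs $\tilde\Theta(n^{9/5})$, and a $(1+\varepsilon)$-approximation costs $n^{2-\Theta(\varepsilon)}$. The upper bound covers every log-concave distribution, under every norm, in every dimension.
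2. *Arbitrary distributions.* No distribution is quadratically hard at a constant fraction of sample sizes, measured on a logarithmic scale. For almost all $n\in[N,N^2]$, the algorithm makes $O(n^2(\log\log n)^3/\log^2 n)$ queries. Some distributions need $\Omega(n^2/\log^2 n)$ queries throughout this range (Theorems 8 and 9).
3. *Clustered data.* Mixtures of $J$ distributions with log-concave growth take $\tilde O(n^2(J/n)^{(c-1)/(20c)})$ time (Theorem 10). For mixtures of log-concave distributions under any norm, a second algorithm gives a constant-factor approximation in $\tilde O(Jn^{1+\delta})$ time for any fixed $\delta>0$ (Theorem 11).

The main idea is a dichotomy. Choose random seeds and consider a point $x$. Its nearest seed may be almost as close as its nearest neighbor, in which case the seed will do. Otherwise, the mass of balls around $x$ typically grows slowly between those two radii. Under log-concavity, slow growth cannot later speed up, so the triangle inequality leaves few candidate neighbors. For a general distribution growth can speed up, but this harms a given $x$ only in a narrow range of sample sizes. Forest completion then repairs the remaining errors.

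## 2 Preliminaries and Related Work

**The metric MST problem.** The input is a set $\mathcal X$ of $n$ labeled points with distance function $d$. Distinct labels may be at distance zero. Distance queries and real arithmetic have unit cost. Querying the *row* of a point means querying its distance to every other point.

We write $w(E)$ for the total length of an edge set, $\mathrm{OPT}$ for the MST weight, and $\mathrm{nn}(x)$ for the distance from $x$ to the nearest other point. Every point is incident to an MST edge, so
$$\sum_{x\in\mathcal X}\mathrm{nn}(x)\le 2\,\mathrm{OPT}. \tag{1}$$
The notation $\tilde O$ hides powers of $\log n$. Hidden constants and $o(1)$ terms may depend on $c$, but never on the space or distribution.

**Estimating the weight.** Czumaj and Sohler (2009) estimate $\mathrm{OPT}$ within a factor $1\pm\varepsilon$ in any metric, with probability at least $3/4$, in $\tilde O(n\varepsilon^{-O(1)})$ time. Their algorithm does not produce a tree. Zero distances are handled by adding $(\varepsilon/n)\max_y d(x_0,y)$ to all distances between distinct labels, for a fixed $x_0\in\mathcal X$. Taking medians and rescaling gives, with probability at least $1-1/n$, a number $\widehat W$ with
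$$\mathrm{OPT}/(1+\varepsilon)\le \widehat W\le \mathrm{OPT}. \tag{2}$$

**Sampled inputs.** In the runtime analyses, $\mathcal X$ consists of $n$ independent samples from a Borel probability measure $\mu$ on a separable metric space. Let $B(x,r)$ be the closed ball and $V_x(r)=\mu(B(x,r))$. Let $V_x(r^-)$ be the mass of the open ball. For $K\ge 1$, we say $\mu$ is *$K$-concave at $x$* if
$$V_x(r)\,V_x(r')\le K\,V_x\!\left(\tfrac{r+r'}{2}\right)^2\qquad\text{for all } r,r'\ge 0. \tag{3}$$
This condition places no limit on how fast balls grow.

**Existing algorithms.** Approximate MSTs can be found in near-linear time in doubling metrics, with exponential dependence on the dimension (Har-Peled and Mendel, 2006; Höckendorff et al., 2026). Gottlieb and Krauthgamer (2013) allow a few outliers, and Har-Peled and Harb (2022) treat uniform samples in fixed dimension.

For Euclidean and Hamming data given by coordinates, dimension-free algorithms exist that hold in the worst case and are faster than ours (Har-Peled et al., 2013; Alman et al., 2016). For general norms and edit distance, the corresponding tools lose factors that grow with the dimension or string length (Andoni et al., 2018; Ostrovsky and Rabani, 2007). Andoni et al. (2026) construct spanners in any metric that already has a fast nearest neighbor algorithm.

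**Closest techniques.** Scanning a ball around the nearest random seed is a known search method (Clarkson, 1999; Karger and Ruhl, 2002). Our version is closest to the random ball cover of Cayton (2011). Those analyses assume bounded packing or expansion constants, which ours does not. Our completion step adapts the representatives of Veldt et al. (2026). It charges their covering radius to tree weight, in the spirit of Arya and Mount (2016).

## 3 Seeded MFC Algorithm

**Algorithm 1:** $\mathrm{SeedMFC}(a,\varepsilon,m)$, for $a>1$, $\varepsilon\in(0,1)$ and an integer $1\le m\le n$. Set $t=\lceil\sqrt{nm}\rceil$ and $k=\lceil t/\varepsilon\rceil$.

1. Choose a uniformly random set $S$ of $m$ *seeds* and query their rows. Let $p(x)$ be a nearest seed to $x$, and let $\rho(x)=d(x,p(x))$. Call $y\ne x$ *close to $x$* if $d(x,y)<\rho(x)/a$.
2. Let $L(x)=\{y\in\mathcal X: d(y,p(x))\le(1+1/a)\rho(x)\}$. For each $x$ with $|L(x)|\le m$, query its distance to every point of $L(x)$.
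3. Repeat $m$ times: query the row of a uniformly random $x$, then the row of a uniformly random point close to $x$, if one exists.
4. Let $G$ be the graph of pairs queried so far. Run Kruskal's algorithm on $G$ until $t$ components remain. This gives the initial forest $F$.
5. Set $\delta=2w(F)/k$. Follow an Euler tour of each tree of $F$. Mark its starting point, and mark the current point whenever the length walked since the last mark exceeds $\delta$. Query all pairs of marked points, which we call *representatives*.
6. Return an MST $\hat T$ of the graph of all queried pairs.

Each list $L(x)$ is a prefix of a sorted seed row, and there are at most $t+k$ representatives. The algorithm therefore makes $O(nm/\varepsilon^2)$ queries, and its runtime is larger by a factor $O(\log n)$. Step 3 is needed only for mixtures. By the triangle inequality,
$$\{y: y\text{ is close to }x\}\subseteq L(x)\subseteq B\big(x,(2+1/a)\rho(x)\big). \tag{4}$$
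A seed has no close points and is close to no point.

### 3.1 Approximation analysis for fixed $m$

Call $x$ *missed* if some $y$ close to $x$ has $(x,y)\notin G$. By (4), a missed point has $|L(x)|>m$. The next theorem holds for every input and every outcome of the random choices. It lets us pay for missed points either by weight or by number.

**Theorem 1.** *Suppose $Z_1\cup Z_2$ contains all missed points and $m+|Z_2|\le t$. Then*
$$w(\hat T)\le(1+8\varepsilon)\Big(a\,\mathrm{OPT}+\sum_{x\in Z_1}\rho(x)\Big).$$

*Proof.* Let $W=a\,\mathrm{OPT}+\sum_{x\in Z_1}\rho(x)$. For $x\notin S$, call $(x,p(x))$ the *seed edge* of $x$. It belongs to $G$.

Define weights $w'$ on all pairs as follows. The seed edge of $x$ has weight $0$ if $x\in Z_1$, and $\rho(x)/a$ otherwise. Every other pair keeps its length. Let $T'$ be the tree found by Kruskal's algorithm under $w'$, with ties broken in favor of seed edges. Since $w'\le w$, we have $w'(T')\le\mathrm{OPT}$, and hence $w(T')\le W$.

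Consider an edge $(x,y)\in T'\setminus G$. Neither endpoint is a seed. If $x\notin Z_2$, then either $x\in Z_1$, or $x$ is not missed and so $d(x,y)\ge\rho(x)/a$. In both cases the seed edge of $x$ is processed before $(x,y)$. The same holds for $y$. Thus $(x,y)$ merges two components that each contain a point of $S\cup Z_2$. There are at most $m+|Z_2|-1\le t-1$ such merges.

It follows that $T'\cap G$ is a forest with at least $n-t$ edges. Since $F$ is a lightest forest in $G$ with $n-t$ edges, $w(F)\le W$.

Every point has a path in $F$ of length at most $\delta$ to a representative. Replace each $(x,y)\in T'\setminus G$ by these paths for $x$ and $y$, together with the edge between their representatives. The replacement has length at most $d(x,y)+4\delta$. We obtain a connected spanning graph of queried edges, with weight at most
$$W+4t\delta\le W+8tW/k\le(1+8\varepsilon)W.\qquad\blacksquare$$

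**Choosing parameters automatically.** Fix $c>1$. Define $\varepsilon_1$ by $(1+\varepsilon_1)^{20}=\min\{c,2\}$, and let $\varepsilon_2=\min\{\varepsilon_1,1/\ln n\}$. By *run $(\varepsilon,m)$* we mean $\mathrm{SeedMFC}(a,\varepsilon,m)$ with $a=c/(1+\varepsilon)^{10}$. For both values of $\varepsilon$ we have $a\ge\sqrt c$.

$\mathrm{AutoMFC}(c)$ first computes $\widehat W$ as in (2), with accuracy $\varepsilon_2$. It then performs the runs with $\varepsilon\in\{\varepsilon_1,\varepsilon_2\}$ and $m$ a power of two, in increasing order of $m/\varepsilon^2$. It returns the first tree of weight at most $c\widehat W$. If $m/\varepsilon^2$ comes to exceed $n$, it queries all pairs and returns an exact MST.

Call a run *good* if the hypotheses of Theorem 1 hold for some $Z_1,Z_2$ with $\sum_{x\in Z_1}\rho(x)\le\varepsilon\,\mathrm{OPT}$.

**Corollary 2.** *On every input, the following hold with probability at least $1-1/n$. AutoMFC returns a $c$-approximate MST. If run $(\varepsilon,m)$ is good, AutoMFC makes $O(nm/\varepsilon^2)+\tilde O(n)$ queries and takes $\tilde O(nm)$ time.*

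*Proof.* Assume (2). Every accepted tree has weight at most $c\,\mathrm{OPT}$. A good run returns a tree of weight at most $(1+\varepsilon)^9a\,\mathrm{OPT}\le c\widehat W$, which is accepted. The costs of earlier runs form two geometric series. If the exact computation is reached first, then $n^2\le nm/\varepsilon^2$. $\blacksquare$

### 3.2 Runtime analysis under log-concave growth

Condition (3) holds for standard models of vectors and strings. The proof is in Appendix A.

**Proposition 3.**

1. *Every log-concave distribution on $\mathbb R^D$, under every norm, is $1$-concave at every point.*
2. *Consider strings of length $\ell$ with independent positions, where each letter has probability at least $p$ at each position. Under Hamming distance, this distribution is $(1+\ell/p)$-concave at every point.*
3. *Consider strings generated by a Markov chain in which every transition, from the start state or a letter to the stop state or a letter, has probability at least $p$. Under edit distance, with probability $1-o(1)$, this distribution is $((\log n)/p)^{O(1)}$-concave at every sample point.*

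We use (3) through an extrapolation bound. Its proof is the standard argument for approximately midpoint-convex functions (Ng and Nikodem, 1993).

**Lemma 4.** *Let $V$ be nondecreasing and satisfy (3). If $V(r)>0$ and $r<r_1<r_2$, then*
$$V(r_2)\le V(r)\left(\frac{K\,V(r_1^-)}{V(r)}\right)^{(r_2-r)/(r_1-r)}.$$

*Proof.* On $[r,r_2]$, let $g$ be the chord of $\ln V$ minus $\ln V$. This function is bounded and vanishes at the endpoints. Every point of the interval is the midpoint of an endpoint and a point of the interval. So (3) gives $\sup g\le\frac12\sup g+\frac12\ln K$, and hence $g\le\ln K$. Rearrange $g(u)\le\ln K$ and let $u$ increase to $r_1$. $\blacksquare$

We also need two sampling facts. Let $\sigma=3(n/m)\ln n$. We condition on the labels of the seeds, which leaves all points independent.

**(S1)** *With probability at least $1-n^{-2}$, every $x\in\mathcal X$ has $V_x(\rho(x)^-)\le\sigma/n$.* This is trivial for seeds, or if $\sigma\ge n$. Otherwise, the smallest closed ball around $x$ of mass at least $\sigma/n$ contains no seed with probability at most $e^{-m\sigma/n}=n^{-3}$.

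**(S2)** *Fix $H\ge\ln n$ and a sample point $x$. With probability at least $1-n^{-4}$, every open or closed ball around $x$ of mass at most $H/n$ contains at most $7H$ sample points.* These balls are nested, so their union has mass at most $H/n$. By the Chernoff bound, it contains $6H$ or more of the other points with probability at most $2^{-6H}$.

**Theorem 5.** *Fix $c>1$. Suppose that, with probability $1-o(1)$, $\mu$ is $K$-concave at every sample point. Then with probability $1-o(1)$, AutoMFC returns a $c$-approximate MST in time*
$$\tilde O\big(n\,(Kn)^{2c/(3c-1)}\big).$$
*For polylogarithmic $K$, this is $\tilde O(n^{2-(c-1)/(3c-1)})$.*

*Proof.* We may assume $K\le n$. Take $\varepsilon=\varepsilon_2$, so that $a=c-O(1/\ln n)$. Set
$$q=\ln^{-4}n,\qquad \beta=\frac{2a}{a-1},\qquad H=(K\sigma/q)^\beta.$$
Let $m$ be the least power of two with $m\ge7H$, that is, with $m^{1+\beta}\ge7(3Kn\ln^5n)^\beta$. Since $\beta/(1+\beta)=2a/(3a-1)$, we have $m=\tilde O((Kn)^{2c/(3c-1)})$. If $m>n$, the claim is trivial. Otherwise it suffices to show that run $(\varepsilon,m)$ is good with probability $1-o(1)$.

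Call a non-seed $x$ *thin* if $V_x(\rho(x)/a)<q/n$.

*Only thin points are missed.* Assume (S1), and assume (S2) for all sample points. Let $x$ be a point that is not thin and has $\rho=\rho(x)>0$. Apply Lemma 4 with $r=\rho/a$, $r_1=\rho$ and $r_2=(2+1/a)\rho$. This gives
$$V_x(r_2)\le (q/n)^{1-\beta}(K\sigma/n)^\beta\le H/n.$$
By (4) and (S2), $|L(x)|\le7H\le m$, so $x$ is not missed. Points with $\rho(x)=0$ are never missed.

*Thin points cost little.* Let $Z_1$ be the set of thin points that have a close point, and let $Z_2=\emptyset$. Rank the thin points by decreasing $\rho$, breaking ties by label, and define
$$Y=\sum_{x\in Z_1}\frac1{\operatorname{rank}(x)}.$$
For a non-seed $y$, let $\operatorname{rank}_y$ denote rank among the thin points other than $y$. Since $\operatorname{rank}_y\le\operatorname{rank}$,
$$Y\le\sum_{y\notin S}\ \sum_{\text{thin }x\ne y}\frac{\mathbf 1[y\text{ is close to }x]}{\operatorname{rank}_y(x)}.$$
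Condition on all points other than $y$. This fixes the range of the inner sum and its denominators, and each indicator has expectation less than $q/n$. Hence $\mathbb E Y\le q(1+\ln n)$. By Markov's inequality, $Y\le\ln^{-2}n$ with probability $1-o(1)$.

Let $A$ and $A_1$ be the sums of $\rho$ over the thin points and over $Z_1$, respectively. Since $\rho(x)\le A/\operatorname{rank}(x)$, we have $A_1\le YA$. A thin point outside $Z_1$ has $\rho(x)\le a\,\mathrm{nn}(x)$, so (1) gives $A-A_1\le2a\,\mathrm{OPT}$. For large $n$, therefore,
$$A_1\le\frac{2aY}{1-Y}\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.\qquad\blacksquare$$

**Tight instance.** Our lower bounds use a form of the standard bound for same-cluster queries (see Mazumdar and Saha, 2017).

**Lemma 6.** *Give a set of items independent uniform colors from $\{1,\dots,M\}$. If an algorithm makes at most $Q$ adaptive equality tests, the largest forest of positive tests has expected size at most $6Q/M$.*

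*Proof.* Call the components of the graph of positive tests *classes*. We must count merges of classes. The *degree* of a class is the number of negative tests incident to it, and a class is *heavy* if its degree is at least $M/2$.

Given the transcript and the colors of all other classes, the color of a non-heavy class is uniform on at least $M/2$ values. So the expected number of merges involving a non-heavy class is at most $2Q/M$.

Now consider the sum over classes of $\min\{\text{degree},M/2\}$. A negative test raises it by at most 2, and no merge raises it. A merge of two heavy classes lowers it by $M/2$. Hence there are at most $4Q/M$ such merges. $\blacksquare$

For example, take the uniform distribution on $J\le n/4c$ points at mutual distance 1. A $c$-approximate tree has at least $n-1-cJ$ edges of length zero. Applying the lemma to the queries and the output edges shows that finding one takes $\Omega(nJ)-n$ queries.

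**Theorem 7.** *Fix $c>1$. For every large $n$, there is a distribution on a finite metric space, $256$-concave at every point, with the following property. If an algorithm makes at most $Q$ queries and returns a $c$-approximate MST of $n$ samples with probability at least $1/2$, then*
$$Q=\Omega\big(n^{2-(c-1)/(3c-1)}/\log n\big).$$
*This holds even if the algorithm knows the distribution.*

*Proof.* Let $h$ be the largest integer with $c(3h-\log_2n+5)\le h-2$. Let $M=4^h$, so that $M=\Theta(n^{2c/(3c-1)})$. We take the product of two spaces, with the sum of their metrics and the product of their measures.

- The first is a star with $M$ leaves and edges of length $h$. Its center has mass $2^{-h}$, and each leaf has mass $\lambda=(1-2^{-h})/M$.
- The second is $\{0,1\}^h$ with the uniform measure. The distance between two strings is $h$ minus the length of their longest common prefix.

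In the second space, a ball of radius $r\ge0$ has mass $\nu(r)=\min\{1,2^{\lfloor r\rfloor-h}\}$. Put $\nu(r)=0$ for $r<0$. For points over the center and over a leaf, respectively,
$$V_x(r)=2^{-h}\nu(r)+(1-2^{-h})\nu(r-h),$$
$$V_x(r)=\lambda\nu(r)+2^{-h}\nu(r-h)+(1-2^{-h}-\lambda)\nu(r-2h).$$
These are within a factor 4 of the log-concave functions $\min\{1,2^{r-2h}\}$ and $\min\{1,2^{r-3h}\}$. So (3) holds with $K=4^4$.

Let $\kappa_i$ be the number of components of the sample under edges of length at most $i$. For $i\le h$ we have $\kappa_i\le\min\{n,2^{3h+1-i}\}$, and for $i\ge h$ we have $\kappa_i\le M+1$. For large $n$ we also have $3h\ge\log_2 n$ and $2hM\le n$. Thus
$$\mathrm{OPT}=\sum_{i=0}^{3h-1}(\kappa_i-1)\le n(3h-\log_2n+4)+2hM\le n(h-2)/c.$$

An edge between points over different star vertices has length at least $h$. A $c$-approximate tree therefore has at least $2n/h-1$ edges whose endpoints share a star vertex. The expected number of points over the center is $n2^{-h}=o(n/h)$. So with probability at least $1/3$, the output has at least $n/h$ edges whose endpoints share a leaf.

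Reveal all second coordinates, and reveal which points lie over the center. Each distance not yet determined is then an equality test on independent uniform leaves. Test the output edges as well. Lemma 6 gives $6(Q+n)/M\ge n/(3h)$, so $Q=\Omega(nM/h)$. $\blacksquare$

### 3.3 Runtime analysis for arbitrary distributions

We now drop (3). The quadratic lower bound uses a distribution tuned to the sample size. The next theorem shows that such tuning is unavoidable.

**Theorem 8.** *Fix $c>1$. Let $\mu$ be any distribution on any separable metric space, possibly depending on $N$. Choose an integer $n\in[N,N^2]$ with probability proportional to $1/n$, and draw $n$ samples. With probability $1-o(1)$ as $N\to\infty$, AutoMFC returns a $c$-approximate MST using*
$$O\big(n^2(\log\log n)^3/\log^2n\big)$$
*queries.*

*Proof.* Take $\varepsilon=\varepsilon_1$, so that $a>1$ is a constant. Let $s=\lceil(\ln N)^2/(\ln\ln N)^3\rceil$, and let $m$ be the least power of two that is at least $n/s$. For $\alpha\in(0,1)$ define
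$$r_x(\alpha)=\min\{r\ge0:V_x(r)\ge\alpha\},\qquad u_x(n)=r_x(s^2/n).$$
Call $n$ *critical for $x$* if both
$$a\,r_x\big(1/(sn)\big)<u_x(n)\qquad\text{and}\qquad r_x(1/s^2)\le3u_x(n). \tag{5}$$

*Points are rarely missed at non-critical sizes.* Fix $n$ and condition on a non-seed $x$ for which $n$ is not critical. Except with probability $e^{-s}$, we have $\rho(x)\le u_x(n)$. Given this bound, there are two cases.

- Suppose the first inequality in (5) fails. Any point close to $x$ lies in the open ball of radius $r_x(1/(sn))$. That ball contains another sample point with probability at most $1/s$.
- Suppose the second inequality fails. By (4), $L(x)\subseteq B(x,3u_x(n))$, which has mass less than $1/s^2$. By Markov's inequality, this ball contains more than $m$ sample points with probability at most $2/s$.

In both cases $x$ is missed with probability $O(1/s)$.

*Each point has few critical sizes.* Fix $x$ and let $R=r_x(1/s^2)$. For large $N$ we have $N\ge s^4$. So every critical $n\ge N$ satisfies $R/3\le u_x(n)\le R$ and $u_x(n)>0$. If $n$ is critical and $n'\ge s^3n$, then
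$$u_x(n')\le r_x\big(1/(sn)\big)<u_x(n)/a.$$
Cover the critical sizes greedily by intervals $[n,s^3n)$ that start at critical sizes. The value of $u_x$ falls by a factor $a$ from one start to the next, so there are at most $1+\log_a3$ intervals. The sum of reciprocals over each interval is at most $1+3\ln s$. Hence the random size is critical for $x$ with probability $O(\log s/\log N)$.

Averaging over $x$, the expected fraction of missed points is
$$O\big(\log s/\log N+1/s\big)=o(1/\sqrt s).$$
Let $Z_2$ be the set of missed points and let $Z_1=\emptyset$. We have $t\ge n/\sqrt s$ and $m\le2n/s$. By Markov's inequality, $m+|Z_2|\le t$ with probability $1-o(1)$. Corollary 2 then bounds the number of queries by $O(n^2/s)$. $\blacksquare$

**Tight instance.** Only the $\log\log$ factors can be improved.

**Theorem 9.** *Fix $c>1$. For every large $N$ there is a distribution such that, for every $n\in[N,N^2]$, finding a $c$-approximate MST of $n$ samples with probability at least $1/2$ takes $\Omega(n^2/\log^2n)$ queries.*

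*Proof.* Take $J=\lceil2\log_2N\rceil$ blocks, each of mass $1/J$. Block $j$ consists of $2^j$ equally likely points at mutual distance $2^{-j/2}$. Points in different blocks are at distance 1.

With probability $1-o(1)$, each block receives between $n/(2J)$ and $2n/J$ samples. In that case, for an absolute constant $C$,
$$\mathrm{OPT}\le J+\sum_j2^{-j/2}\min\{2n/J,\,2^j\}\le C\sqrt{n/J}.$$
Let $A=(4cC)^2$ and choose $j$ with $n/(2AJ)<2^j\le n/(AJ)$. Root a $c$-approximate tree outside block $j$. The parent edge of each sample in that block has length zero or at least $\sqrt{AJ/n}$. At most $n/(4J)$ of these edges can be nonzero, so at least $n/(4J)$ have length zero.

Reveal the block of every sample, and the locations of all samples outside block $j$. Test the output edges as before. Lemma 6 gives $6(Q+n)/2^j\ge n/(12J)$, so $Q=\Omega(n^2/J^2)$. $\blacksquare$

### 3.4 Mixtures and an almost-linear variant

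Clustered data need not satisfy (3), because growth speeds up when a ball reaches a new cluster. AutoMFC nevertheless tolerates a nearly linear number of clusters, with arbitrary weights, scales and overlaps.

**Theorem 10.** *Fix $c>1$. Let $\mu=\sum_{j=1}^J\pi_j\mu_j$ be a mixture with $J\le n$. Suppose that, with probability $1-o(1)$, every $\mu_j$ is $K$-concave at every sample point. Then with probability $1-o(1)$, AutoMFC takes time*
$$\tilde O\big(Kn^2(J/n)^{(c-1)/(20c)}\big).$$

*Proof.* Take $\varepsilon=\varepsilon_2$. Let $m$ be the least power of two with
$$K\sigma\le\big(n/(140J)\big)^{(c-1)/(20c)}, \tag{6}$$
and put $s=n/m$. The claimed time bound is trivial if $s<\ln n$, so assume $s\ge\ln n$. It suffices to show that at most $t/2$ points are missed, since $m\le t/\sqrt s\le t/2$.

Tag each sample with its mixture component, and let $V^j_x(r)=\pi_j\mu_j(B(x,r))$. Set
$$\beta=\frac{7a-1}{a-1},\qquad H=\sigma(K\sigma s)^\beta.$$
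For a point $x$ with $\rho=\rho(x)>0$, call component $j$ *steep at $x$* if $V^j_x(\rho/a)\le V^j_x(\rho^-)/(\sigma s)$.

*Steep components.* If $V_x(\rho^-)\le\sigma/n$, the steep components together put mass at most $1/(sn)$ on $B(x,\rho/a)$. So in expectation, at most $n/s$ such points $x$ have a close point from a steep component. By (S1) and Markov's inequality, with probability $1-o(1)$ at most $t/4$ points have one.

*Other components.* If $j$ is not steep at $x$, then Lemma 4 and (S1) give $V^j_x(7\rho(x))\le H/n$. The proof of (S2) applies to each component separately. So with probability $1-o(1)$, for all such $x$ and $j$,
$$B(x,7\rho(x))\text{ contains at most }7H\text{ samples from component }j. \tag{7}$$
By (S1) and (S2), each point has at most $7\sigma$ close points. A point that is close to at least $5\sigma^2$ points is thus selected in each round of Step 3 with probability at least $5\sigma/(7n)$. With probability $1-o(1)$, the rows of all such points are queried.

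Let $U_j$ be the set of $x$ at which $j$ is not steep and for which some close point $y$ from component $j$ has $(x,y)\notin G$. Call such a $y$ a *witness* for $x$. For $z\in\mathcal X$, let $U_{j,z}=\{x\in U_j:z\in L(x)\}$.

Let $x^*$ maximize $\rho$ in a nonempty $U_{j,z}$. By (4), a witness $y$ for any $x\in U_{j,z}$ satisfies
$$d(x^*,y)\le d(x^*,z)+d(z,x)+d(x,y)\le7\rho(x^*).$$
By (7) there are at most $7H$ such witnesses. Each is close to fewer than $5\sigma^2$ points, because its row was not queried. So $|U_{j,z}|\le35H\sigma^2$.

Each $x\in U_j$ is missed, so it lies in more than $m$ of the sets $U_{j,z}$. Using $s\le\sigma$, we get
$$\sum_j|U_j|\le35JsH\sigma^2\le\frac{35J(K\sigma)^{2\beta+5}}{\sqrt s}\le\frac{n}{4\sqrt s}\le\frac t4.$$
The third inequality uses (6) and the bound $2\beta+5\le20c/(c-1)$, which holds for large $n$. $\blacksquare$

In normed spaces, convexity gives more if we accept a larger constant factor.

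**Theorem 11.** *Let $\mu$ be a mixture of $J$ log-concave distributions on $\mathbb R^D$, under any norm. There is an algorithm that is given $J$ and an integer $h\ge1$, uses only distance queries, and takes $\tilde O(Jn^{1+4/h})$ time. With probability $1-O(1/n)$, it returns a $(22\cdot33^h)$-approximate MST.*

The proof is in Appendix B. The linear dependence on $J$ is necessary, by the example after Lemma 6 applied to the vertices of a simplex.

## 4 Conclusions and Discussion

For broad families of sampled data, the initial forest that MFC takes as a prediction can be computed from distance queries alone, however high the dimension. Under log-concave growth we determined the optimal exponent for every approximation factor. With no assumption on the distribution, we determined the query complexity at almost every sample size, up to $\log\log$ factors.

Our runtime bounds require independent samples, and we have not evaluated the algorithms experimentally. The instance in Theorem 7 is not a log-concave distribution on a normed space, and Theorem 11 shows that this subclass is easier when $c$ is large. Its optimal exponent remains open, as does the optimal dependence on $J$ in Theorem 10.

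## A Log-Concave Growth for Vectors and Strings

We prove the three parts of Proposition 3.

**Norms.** A log-concave distribution satisfies
$$\mu\big((1-\theta)A+\theta A'\big)\ge\mu(A)^{1-\theta}\mu(A')^\theta \tag{8}$$
for compact convex sets $A,A'$ and $\theta\in(0,1)$. This holds whenever $\mu$ has a log-concave density on an affine subspace (Prékopa, 1971). Examples are all Gaussians and all uniform distributions on convex bodies. In any norm, $\frac12B(x,r)+\frac12B(x,r')=B(x,\frac{r+r'}2)$, which gives (3) with $K=1$.

For the two string metrics, distances are integers. It suffices to prove, for integers $i,i'\ge0$,
$$V_x(i)V_x(i')\le K_1\,V_x\big(\lfloor\tfrac{i+i'}2\rfloor\big)V_x\big(\lceil\tfrac{i+i'}2\rceil\big)\qquad\text{and}\qquad V_x(i+1)\le K_2V_x(i).$$
Together these imply (3) with $K=K_1K_2$.

**Hamming distance.** The distance from $x$ to a random string is a sum of independent Bernoulli variables. Convolution and partial summation preserve log-concavity of sequences, so we can take $K_1=1$.

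For each position, the probability of exactly $i$ mismatches at the other positions is at most $V_x(i)/p$. A string at distance $i+1$ has this property for some position. So we can take $K_2=1+\ell/p$.

**Edit distance.** A random string has length at least $j$ with probability at most $(1-p)^j$. Every ball $B$ around $x$ has mass $V\ge\mu(x)\ge p^{|x|+1}$. Hence, for some $\ell=O((|x|+1)/p^2)$ independent of $B$,
$$\sum_{z\in B}(|z|+1)\mu(z)\le\sum_{j\ge0}\min\{V,(1-p)^j\}\le\ell V. \tag{9}$$

Let $y,y'$ be at distances $e\le i$ and $e'\le i'$ from $x$, and fix optimal alignments of both to $x$. Sweep a cut from left to right. Each step passes either one letter of $x$ in both alignments, or one inserted letter in one alignment. A cut splits $y=y_1y_2$ and $y'=y_1'y_2'$, and it induces alignments of
$$z=y_1'y_2\qquad\text{and}\qquad z'=y_1y_2'$$
to $x$, with total cost $e+e'$. During the sweep, the cost for $z$ moves from $e$ to $e'$ in steps of at most one. At some cut the two costs are therefore $\lfloor(e+e')/2\rfloor$ and $\lceil(e+e')/2\rceil$.

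Exchanging prefixes changes only two transitions, so $\mu(y)\mu(y')\le p^{-2}\mu(z)\mu(z')$. Each pair $(z,z')$ arises from at most $(|z|+1)(|z'|+1)$ pairs $(y,y')$. Summing and using (9) gives $K_1=\ell^2/p^2$.

Every $y$ at distance $i+1$ is one edit away from some $z\in B(x,i)$, and $\mu(y)\le p^{-2}\mu(z)$. The alphabet has at most $1/p$ letters, so $z$ has at most $3(|z|+1)/p$ such neighbors. By (9), we can take $K_2=1+3\ell/p^3$.

Finally, with probability $1-o(1)$ all samples have length $O((\log n)/p)$. $\blacksquare$

## B Details for the Almost-Linear Variant

We prove Theorem 11. Set
$$\kappa=2\cdot33^h,\qquad \Lambda=\lceil Jn^{3/h}\rceil,\qquad \tau=\lceil3n^{160/\kappa}\ln n\rceil.$$
We may assume $h\ge5$ and $\Lambda\le n$, since otherwise an exact MST can be computed in the stated time. Call $x$ an *inlier at scale $u$* if $\mathrm{nn}(x)\le u/\kappa$, and an *outlier* otherwise.

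The next lemma shows that the inliers have a small doubling constant, even if the sample does not. It uses the self-similarity of convex sets, which also underlies the monotonicity of their local entropy (see Neykov, 2023).

**Lemma 12.** *With probability at least $1-1/n$, the following holds for all $u>0$. In every subset of $\mathcal X$ of diameter at most $u$, the inliers at scale $u$ can be covered by $\Lambda$ sets of diameter at most $u/8$.*

*Proof.* For independent samples $x,y$, we have $\Pr[V_x(d(x,y))<n^{-3}]\le n^{-3}$. Assume this event occurs for no ordered pair. With $r=u/\kappa$, every inlier then lies in one of the sets
$$C_j=\{x\in\mathbb R^D:\mu_j(B(x,r))\ge n^{-3}\}.$$
Each $C_j$ is convex by (8). It contains at most $n^3$ points at pairwise distances greater than $2r$, because their balls of radius $r$ are disjoint.

Let $A\subseteq C_j$ have pairwise distances in $(u/16,u]$. For each sequence $z_0,\dots,z_{h-1}\in A$, form the convex combination with weights proportional to $33^{-i}$. If two sequences first differ at index $i$, their combinations are at distance greater than
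$$\tfrac{32}{33}\cdot33^{-i}\left(\tfrac u{16}-\tfrac u{32}\right)=33^{-i-1}u\ge2r.$$
So $|A|^h\le n^3$. For each $j$, take a maximal such $A$ within the given subset. The balls of radius $u/16$ around these points form the cover. $\blacksquare$

**The algorithm.** We use ball carving with exponential radii, following Bartal (1996). Let $u_0=2\max_yd(x_0,y)$ for a fixed $x_0\in\mathcal X$. This lies between the diameter and $2\,\mathrm{OPT}$, and we may assume it is positive. Let $b=\Lambda\lceil10(\tau+1)\ln n\rceil$. The procedure $\mathrm{Carve}(P,u)$ processes a *cell* $P$ at scale $u$.

1. Query a star on $P$. Stop if $u\le u_0/n$.
2. For $b$ rounds, or until no points remain, choose a uniformly random remaining point as a center. Draw an exponential variable $\xi$ with mean $u/(80\ln n)$. Remove the set $P'$ of remaining points within distance $u/8+\xi$ of the center, and call $\mathrm{Carve}(P',u/2)$.
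3. Any points still remaining are *dropped* at scale $u$.

Run $\mathrm{Carve}(\mathcal X,u_0)$ independently $\tau$ times, and return an MST of the queried edges. There are $O(\log n)$ scales, and within one repetition the cells at each scale are disjoint. Since $320/\kappa\le1/h$, the runtime is $\tilde O(nb\tau)=\tilde O(Jn^{1+4/h})$.

Each $\xi$ exceeds $u/8$ with probability $n^{-10}$. So with probability $1-O(1/n)$, every cell at scale $u$ has diameter at most $u$.

**Few inliers are dropped.** Consider a cell of diameter at most its scale $u$. While inliers form at least a $1/(\tau+1)$ fraction of its remaining points, each round picks an inlier with at least that probability. Such a round empties one of the sets in Lemma 12, which can happen at most $\Lambda$ times.

Split the $b$ rounds into $\Lambda$ equal groups. Except with probability $\Lambda n^{-10}$, by the end either no inliers remain or their fraction has at some point fallen below $1/(\tau+1)$. Hence, with probability $1-O(1/n)$, every cell drops at most $1/\tau$ times as many inliers as it has outliers.

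Let $\phi(x)$ be the sum, over all repetitions, of the scales at which $x$ is dropped as an inlier. A point $x$ is an outlier only at scales $u<\kappa\,\mathrm{nn}(x)$, and these scales sum to at most $2\kappa\,\mathrm{nn}(x)$. By (1),
$$\sum_x\phi(x)\le\tau\cdot\frac1\tau\sum_x2\kappa\,\mathrm{nn}(x)\le4\kappa\,\mathrm{OPT}. \tag{10}$$

**Every MST edge has a replacement.** Root an MST, and let $(x,y)$ be an edge of length $r$ from $x$ to its parent. Say a repetition *cuts* this edge if a ball at some scale $u\ge\kappa r$ removes exactly one endpoint from a cell containing both.

Given that a ball removes at least one endpoint, it removes both with probability at least $n^{-80r/u}$, by memorylessness. The sum of $r/u$ over scales $u\ge\kappa r$ is at most $2/\kappa$. So each repetition leaves the edge uncut with probability at least $n^{-160/\kappa}$. With probability at least $1-n^{-2}$, every MST edge is uncut in some repetition.

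In that repetition, one of the following holds:

- $x$ and $y$ share a cell at a scale less than $\kappa r$;
- they share a cell at a scale at most $u_0/n$;
- they are dropped from the same cell at a scale $u\ge\kappa r$, in which case $x$ is an inlier and $u\le\phi(x)$.

In each case, the star on that cell joins $x$ and $y$ by a path of length at most $2(\kappa r+u_0/n+\phi(x))$. The union of these paths is connected and spans $\mathcal X$. By (10), its weight is at most
$$2(\kappa+2+4\kappa)\,\mathrm{OPT}\le11\kappa\,\mathrm{OPT}=22\cdot33^h\,\mathrm{OPT}.\qquad\blacksquare$$
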